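# The Price of Temporal Coherence: Repurposing Video Codecs with Frame-Wise Wrappers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A codec sandwiched between a pre-processor and a post-processor can carry frames with more samples than it was designed for, such as color over grayscale. For still images, ideal wrappers make the missing samples cost nothing. We show that this fails for video when the wrappers act on one frame at a time. Consider Gauss–Markov video with frame period $h$, reproduced at distortion $D\gg h$, with $\beta>1$ source samples per codec sample. A native codec needs a rate of about $h/D$. We prove that over a wide range of $h$ and $D$ the best frame-wise sandwich needs
$$(h/D)^{\beta/(2\beta-1)},$$
up to logarithmic factors. For color over grayscale, the bitrate per second therefore grows as the $2/5$ power of the frame rate. At each frame size, the converse covers all wrappers and all integer-output codecs with bounded mean-squared error. For the logarithmic rate proxy used to train sandwiches, it is uniform in the frame size. A plain dead-zone codec attains the law with wrappers acting on small patches, but not with wrappers acting on single pixels. One frame of memory in the pre-processor removes the polynomial penalty.

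**Index Terms:** Video compression, sandwiched compression, rate-distortion theory, temporal coherence, predictive coding.

## I. Introduction

Since the days of conditional replenishment [1], video codecs have saved bits by leaving alone whatever has barely changed. The savings are greatest when successive frames differ by much less than the tolerated error.

Guleryuz et al. [2] repurpose such codecs by placing them between learned wrappers (see also [3]). Their pre-processor turns each source frame into a *bottleneck* frame of neural codes, which may have fewer channels or a lower resolution. Their post-processor decodes each reconstructed bottleneck frame. Both treat frames independently, which makes them easy to parallelize. For still images, Proposition 1 of [2] shows that ideal wrappers are optimal apart from a mismatch of codelengths. The dimension of the bottleneck does not enter that bound.

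For video, the authors point out that the neural codes must be temporally coherent, and they observe that trained codes are. This suggests a question: *can frame-wise codes in fewer dimensions be as coherent as the source, and if not, how many bits are lost?*

To see the difficulty, let the source move by about $\sqrt h$ per frame, and cut its space into cells of side $\sqrt D$. A region $k$ cells wide in $n$ dimensions has $k^n$ cells. Their labels in $m=n/\beta$ dimensions must spread over a distance $k^\beta$, so neighboring labels differ by about $k^{\beta-1}$. Tracking this stretched motion costs about $(h/D)k^{2\beta-2}$. The wrapper can limit the stretch by tearing the space between regions. The source then flickers across the tears, at a cost of about $\sqrt{h/D}/k$. We prove that balancing these two costs is optimal.

Shannon noted that dimension-reducing signal maps must be discontinuous [4], and discontinuities also limit learned compression of still signals [5]. The closest earlier result we know is that of Marco and Neuhoff [6]: the entropy per second of a fixed memoryless quantizer diverges as the sampling rate grows. There the quantizer is given and its output is coded losslessly. Here the memoryless map is optimized, and it feeds a lossy codec with memory, which can suppress flicker. Linear wrappers *with* memory are known to make predictive coding optimal for Gaussian sources [7]. Recent work on sandwiches concerns their training and design [8], [9]. We know of no earlier converse for frame-wise dimension reduction around a video codec.

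Our results are these:

- No frame-wise sandwich beats $(h/D)^{\beta/(2\beta-1)}$ by more than a logarithmic factor (Proposition 1).
- A simple zero-delay codec attains this law for every $n>m$ (Proposition 2).
- An untuned dead-zone codec attains it with wrappers acting on patches of polylogarithmic size (Proposition 3).
- With that codec, pixel-wise wrappers have a strictly worse exponent: $4/7$ instead of $3/5$ for color over grayscale (Proposition 4).
- A pre-processor that stores one frame recovers the native exponent (Proposition 5).

Section II gives the model and the converse. Section III describes the wrappers, Section IV their performance, and Section V concludes. Proofs are in the Supplementary Material.

## II. Prelude: The Sandwich as a Tracker of Slowly Varying Frames

The source is a stationary clip $X_0,\dots,X_T$ of standard Gaussian vectors in $\mathbb R^n$, with
$$X_t=\rho X_{t-1}+\sqrt{1-\rho^2}\,Z_t,\qquad \rho=e^{-h},\qquad T\ge 8/h,$$
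and independent standard Gaussian innovations $Z_t$. Thus $1/h$ is the frame rate in units of the correlation time. Logarithms are to base 2, and $|\cdot|$ is the Euclidean norm.

Let $1\le m<n$ and $\beta=n/m$. A *frame-wise sandwich* consists of a measurable pre-processor $f:\mathbb R^n\to\mathbb R^m$, a codec, and a post-processor $g:\mathbb Z^m\to\mathbb R^n$. The codec maps the whole clip of bottleneck frames $B_t=f(X_t)$ to a string in a prefix-free code. It decodes this string to frames $\hat B_t\in\mathbb Z^m$. Its delay, prediction, entropy coding and bit depth are unrestricted.

For $A\ge1$, the codec has *RMS error $A$* on this input if the average of $E(\hat B_{t,i}-B_{t,i})^2$ over frames $t$ and samples $i$ is at most $A^2$. It has *peak error $A$* if $|\hat B_{t,i}-B_{t,i}|\le A$ always. The sandwich has *distortion $D$* if the average of $E|X_t-g(\hat B_t)|^2/n$ over $t$ is at most $D$.

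The *rate* $R$ is the expected number of bits divided by $mT$. The *proxy rate* is
$$\tilde R=\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m E\log\bigl(1+|\hat B_{t,i}-\hat B_{t-1,i}|\bigr).$$
This is the rate proxy of [2], without its calibration factor, applied to quantized residuals with zero motion and unit stepsize. A fixed orthogonal transform can be absorbed into $f$ and $g$.

Throughout we assume
$$C_0h\le D\le h^{1/(2\beta)}. \tag{1}$$
Here $C_0$ is sufficiently large, depending on the same parameters as the other constants in each statement. The upper limit is mild: for $\beta=3$ and $D=10^{-3}$ it asks that $h\ge10^{-18}$. Define
$$k=(D/h)^{1/(4\beta-2)},\qquad \Phi=(h/D)^{\beta/(2\beta-1)}.$$
Then
$$\Phi=k^{-2\beta}=\frac hD\,k^{2\beta-2}=\frac{\sqrt{h/D}}{k},\qquad k^2D\le1. \tag{2}$$

**Proposition 1 [Price of Coherence].** *Every frame-wise sandwich with distortion $D$ whose codec has RMS error $A$ satisfies*
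$$R\ge c(n,m,A)\,\frac{\Phi}{\log^2k}\qquad\text{and}\qquad \tilde R\ge c(\beta,A)\,\frac{\Phi}{\log^2k}.$$

*Proof.* See Section VI-A.

No continuity is assumed of the wrappers. The second constant does not depend on the frame size, so that bound is unaffected by a receptive field covering the whole picture.

## III. The Wrapper Architecture

### A. Hard Wrappers

Fix $\epsilon>0$ and an integer $K\ge1$ with $K\epsilon\le2$. Cut $\mathbb R^n$ into *cells* of side $\epsilon$, grouped into *blocks* $\epsilon(Kb+[0,K)^n)$, $b\in\mathbb Z^n$. Let $\iota:\mathbb Z^n\to\mathbb N$ enumerate $\mathbb Z^n$ in order of increasing $\|\cdot\|_\infty$. Given a bounded $F:[0,K)^n\to\mathbb R^m$, define on block $b$
$$f(x)=F(x/\epsilon-Kb)+4\bigl\lceil \sup|F|+\sqrt m\,\bigr\rceil\,\iota(b)\,e_1. \tag{3}$$
Any point within $\sqrt m$ of $f(x)$ determines $b$. Within a block, cells are labeled by a linear map.

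**Lemma 1 [Labels].** *For $1\le m'<n$ there is a real $m'\times n$ matrix $G$ with*
$$\|G\|\le S:=n\,6^{n/m'}K^{n/m'-1}$$
*such that $|Gv|\ge1$ for all nonzero $v\in\mathbb Z^n$ with $\|v\|_\infty\le K$.*

*Proof.* See Section VI-B.

The *hard wrapper* takes $m'=m$ and
$$F(u)=\bigl\lfloor 2\sqrt m\,G\lfloor u\rfloor\bigr\rfloor,$$
with floors taken coordinatewise. Distinct cells receive distinct integer labels. The post-processor maps each label to the center of its cell.

### B. Soft Wrappers

A codec with small peak error must follow every flicker between hard labels. To prevent this, we join the labels by ramps and devote a few samples to describing the ramps in use.

For $0<w<1$ define the continuous staircase
$$\psi(u)=\lfloor u\rfloor+\max\{0,\,(u-\lfloor u\rfloor-1+w)/w\},$$
and apply it coordinatewise. Fix an integer $d\ge0$. Call $y\in[0,K]^n$ *sparse* if at most $d$ of its coordinates are non-integers. Let $\omega(y)\in\mathbb R^{2n}$ list the pairs $(\cos2\pi y_l-1,\ \sin2\pi y_l)$.

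We use the existence of restricted isometries [10]. For $d\ge1$ there is an $r\times2n$ matrix $\Gamma$, with $r\le C_1d\log(2n)$ and $C_1$ absolute, such that $|z|\le|\Gamma z|\le2|z|$ whenever $z$ has at most $4d$ nonzero entries. For $d=0$ we take $r=0$.

The *soft wrapper* takes $m'=m-r$ and
$$F(u)=F_0(\psi(u)),\qquad F_0(y)=8\sqrt m\,\bigl(Gy,\ S\,\Gamma\omega(y)\bigr). \tag{4}$$
The post-processor reads $b$ and removes the offset in (3). It finds a sparse $y'$ with $F_0(y')$ within $\sqrt m$ of the remainder, taking $y'=0$ if there is none. It then outputs $\epsilon(Kb+y')$.

## IV. Video Compression Results

### A. Compressing with Replenishing Codecs

A *replenishing codec* receives integer frames. It sets $\hat B_t=B_t$ when $t$ is a multiple of a given period or $|B_t-\hat B_{t-1}|$ exceeds a given threshold. Otherwise it repeats $\hat B_{t-1}$.

**Proposition 2 [Attainment].** *For every $n>m\ge1$, there are hard wrappers and a replenishing codec with RMS error 1 that achieve distortion $D$ with*
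$$R,\ \tilde R\le C(n,m)\,\Phi\log(1/h).$$

*Proof.* See Section VI-C.

Propositions 1 and 2 determine the exponent. If $D=h^a$ with $1/(2\beta)\le a<1$ and $h\to0$, the optimal rate is $(h/D)^{\beta/(2\beta-1)+o(1)}$. The table evaluates this for the sampling formats studied in [2], ignoring logarithms.

| Scenario | $\beta$ | Rate per frame | Growth of bitrate with frame rate |
|---|---|---|---|
| Native codec | 1 | $h/D$ | none |
| 4:4:4 over 4:2:0 | 2 | $(h/D)^{2/3}$ | power $1/3$ |
| Color over grayscale | 3 | $(h/D)^{3/5}$ | power $2/5$ |
| $2\times$ resolution over $1\times$ | 4 | $(h/D)^{4/7}$ | power $3/7$ |

### B. Compressing Large Frames with Dead-Zone Codecs

The period and threshold in Proposition 2 are tuned to $h$ and $D$, whereas a sandwich should work with a fixed codec. Fix a rounding offset $0\le\vartheta<1/2$. The *dead-zone codec* starts from $\hat B_{-1}=0$ and sets, sample by sample,
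$$\hat B_t=\hat B_{t-1}+Q(B_t-\hat B_{t-1}),\qquad Q(u)=\operatorname{sgn}(u)\lfloor|u|+\vartheta\rfloor .$$
It has peak error 1. Its residuals are run-length coded, patch by patch.

**Proposition 3 [Patches Suffice].** *Let $\beta\ge2$ be an integer and let $m$ be a multiple of $m_0=\lceil\log^3(D/h)\rceil$. Soft wrappers acting separately on patches of $\beta m_0$ source samples achieve distortion $D$ around the dead-zone codec with*
$$R,\ \tilde R\le \Phi\,\log^{C}(1/h),\qquad C=C(\beta,\vartheta).$$

*Proof.* See Section VI-D.

### C. Compressing with Pixel-Wise Wrappers

**Proposition 4 [Pixels Do Not Suffice].** *Let $m=1$ and $\Phi_1=(h/D)^{(n+1)/(2n+1)}$. Every frame-wise sandwich with distortion $D$ whose codec has peak error $A$ satisfies $R\ge c(n,A)\,\Phi_1$. Soft wrappers around the dead-zone codec achieve $R\le C(n,\vartheta)\,\Phi_1\log(1/h)$.*

*Proof.* See Sections VI-D and VI-E.

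*Remark.* The lower bound persists for frames of many pixels when the wrappers act pixel by pixel, even if the codec acts on whole frames (Section VI-E). Spatial context thus improves the exponent although the pixels are independent. This is consistent with the report in [2] that a smaller receptive field hurts color-over-grayscale video.

### D. Compressing with One Frame of Memory

**Proposition 5 [Memory].** *The dead-zone codec achieves distortion $D$ with $R\le C(n,\vartheta)(h/D)\log(1/h)$ in each of two cases:*

1. *$m=n$ and the wrappers are scalings;*
2. *$m=1$, the pre-processor stores one frame of state, and the post-processor is frame-wise.*

*Proof.* See Section VI-D.

## V. Discussion and Conclusion

Frame-wise wrappers are nearly free when they keep the number of samples, and dropping samples is nearly free when the pre-processor has memory. Imposing both restrictions multiplies the rate by $(D/h)^{(\beta-1)/(2\beta-1)}$, up to logarithms. Larger networks and better training cannot remove this factor. Adding state at the encoder does, and the post-processor can stay frame-wise.

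The results have limits. The source has no motion or spatial correlation, the constructions use deep bottleneck samples, and the bounds differ by logarithmic factors. We therefore make no numerical prediction for natural video. Also, our constant for the true rate $R$ depends on the frame size. We do not know whether an unrestricted entropy coder can beat the law if the frame size tends to infinity first. Proposition 1 excludes this for the proxy rate.

## VI. Supplementary Material

Positive constants $c,C$ may change from line to line. They depend only on the parameters allowed by the statement being proved. By (1), we may assume that $k$ is large.

### A. Theoretical Limits of Frame-Wise Sandwiching (Suppl. to Sec. II)

We first show that a low rate forces most increments of $f$ to be small.

**Lemma 2.** *Let $\tau\ge1$ be an integer with $\tau h\le2$, and let the codec have RMS error $A$. There are a pair $(Y,Y')$ distributed as $(X_0,X_{2\tau})$ and an event $\mathcal C$ such that*
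$$\Pr(\mathcal C)\le16\tau mR,\qquad E\bigl[|f(Y')-f(Y)|^2;\ \mathcal C^c\bigr]\le32mA^2 .$$
*If the codec has peak error $A$, then $\|f(Y')-f(Y)\|_\infty\le2A$ almost surely off $\mathcal C$.*

*Proof.* Sum over the $t\le T-\tau$ in one residue class modulo $\tau$. The chain rule and the Markov property give
$$\sum_t I(X_{t+\tau};\hat B_{t+\tau}\mid X_t)\le I(X_0^T;\hat B_0^T)\le mTR .$$
Now take $t$ uniform on $\{0,\dots,T-\tau\}$, and set $\Xi=(t,X_t)$, $Y=X_{t+\tau}$ and $Z=\hat B_{t+\tau}$. Adding the $\tau$ classes gives $I(Y;Z\mid\Xi)\le2\tau mR$. Also $E|f(Y)-Z|^2\le2mA^2$.

Let $\mathsf P$ be the law of $(\Xi,Y,Z)$. Let $\mathsf Q$ be the law obtained by drawing $Y$ and $Z$ independently given $\Xi$, and let $\ell=d\mathsf P/d\mathsf Q$. Squared Hellinger distance is at most relative entropy, so $E_{\mathsf Q}(1-\sqrt\ell)^2\le2\tau mR$. Hence
$$\mathsf Q(\ell<1/4)\le8\tau mR .$$
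By a change of measure,
$$E_{\mathsf Q}\bigl[|f(Y)-Z|^2;\ \ell\ge1/4\bigr]\le8mA^2 .$$

Draw $Y,Y',Z$ independently given $\Xi$, so that $Y$ and $Y'$ have correlation $\rho^{2\tau}$. Let $\mathcal C$ be the event that $\ell(\Xi,Y,Z)$ or $\ell(\Xi,Y',Z)$ is below $1/4$. The union bound and the triangle inequality through $Z$ give the two estimates. A peak bound holds $\mathsf Q$-almost surely on $\{\ell>0\}$, which gives the last claim. ∎

The source needs about $4^J$ frames to travel a distance that a direct path covers in $2^J$ steps of the same size. The next lemma exploits this. The underlying subadditivity of Gaussian angles is the one used by Kindler and O'Donnell [11]. Put $\tau_j=2\cdot4^j$.

**Lemma 3.** *Let $\varphi$ be drawn, independently of the source, from a finite family of measurable maps from $\mathbb R^n$ to a Euclidean space. Suppose that for each $0\le j\le J$ there is a coupling with*
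$$\varphi(X_{\tau_j})-\varphi(X_0)=V_j+W_j,\qquad \Pr(V_j\ne0)\le4^jp,\qquad E|W_j|^2\le\sigma^2 .$$
*Then there is a coupling with $\varphi(X_{\tau_J})-\varphi(X_0)=V+W$. In it, $V$ is the sum of a random subset of $2^J$ variables each distributed as $V_0$, and*
$$E|W|\le\sigma\bigl(1+2J\,2^J\sqrt p\bigr).$$

*Proof.* For $a=\rho^{\tau_j}$, the $3\times3$ matrix with unit diagonal and off-diagonal entries $a,a,a^4$ has determinant $(1-a^4)(1-a^2)^2>0$, so it is a covariance matrix. Thus a pair distributed as $(X_0,X_{\tau_{j+1}})$ admits a random midpoint that forms, with each endpoint, a pair distributed as $(X_0,X_{\tau_j})$.

Iterating gives $Y_0,\dots,Y_{2^J}$, independent of $\varphi$, in which the endpoints of every dyadic interval of length $2^j$ are distributed as $(X_0,X_{\tau_j})$. Attach to each such interval $I$ a pair $(V_I,W_I)$, drawn from the conditional law of $(V_j,W_j)$ given $\varphi$ and the endpoints.

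Starting from $[0,2^J]$, bisect an interval whenever $V_I\ne0$ and its length exceeds 1. Let $V$ and $W$ be the sums of $V_I$ and $W_I$ over the final partition. The increments telescope, and only unit intervals contribute to $V$.

The root contributes at most $\sigma$ to $E|W|$. An interval of length $2^j<2^J$ is reached only if its parent $I'$ has $V_{I'}\ne0$. By Cauchy–Schwarz, it contributes at most $\sigma\sqrt{4^{j+1}p}$. There are $2^{J-j}$ such intervals, and summing over $j$ completes the proof. ∎

**Proof of Proposition 1.** Let $J$ be the largest integer with $\tau_Jh\le k^2D$, and write $\tau=\tau_J$. By (2),
$$2^J\le1/\Phi=k^{2\beta},\qquad 1-\rho^{2\tau}\ge k^2D/8. \tag{5}$$

*The rate $R$.* Write $R=\theta\Phi$. We may assume $\theta\le1/(64m)$. Apply Lemma 2 with lag $4^j$. Let $V_j$ and $W_j$ be the increment of $f$ multiplied by the indicators of $\mathcal C$ and $\mathcal C^c$. Lemma 3 then applies with $\varphi=f$ and $p=16mR$. It gives
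$$\Pr(V\neq0)\le2^Jp\le\tfrac14,\qquad E|W|\le C\bigl(1+\sqrt\theta\,k^\beta\log k\bigr).$$

Take $t$ uniform on $\{0,\dots,T-\tau\}$. By Markov's inequality, with probability at least $1/2$ we have both
$$|\hat B_{t+\tau}-f(X_t)|\le L:=C\bigl(1+\sqrt\theta\,k^\beta\log k\bigr)$$
and $|X_{t+\tau}-g(\hat B_{t+\tau})|\le C\sqrt D$.

Given $X_t$, these conditions confine $X_{t+\tau}$ to $CL^m$ balls of radius $C\sqrt D$. By (5), its conditional density is at most $C(k\sqrt D)^{-n}$. Therefore $1/2\le CL^mk^{-n}$, that is, $L\ge ck^\beta$. For large $k$ this forces $\theta\ge c/\log^2k$.

*The proxy rate $\tilde R$.* Constants now depend only on $\beta$ and $A$. Write $\tilde R=\theta\Phi$, where we may assume $\theta\le1$. Let $\varphi=f_i$ with $i$ uniform. For $t$ uniform on $\{0,\dots,T-\tau_j\}$, set
$$V_j=\hat B_{t+\tau_j,i}-\hat B_{t,i},\qquad W_j=f_i(X_{t+\tau_j})-f_i(X_t)-V_j .$$
Then $EW_j^2\le8A^2$. Since $V_j$ is an integer and $\log(1+|\cdot|)$ is subadditive,
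$$\Pr(V_j\ne0)\le E\log(1+|V_j|)\le2\tau_j\tilde R=4^j\cdot4\tilde R .$$
Lemma 3 gives an integer $V$ with $E\log(1+|V|)\le2^J\cdot4\tilde R\le4$. It also gives $E|W|\le C(1+\sqrt\theta\,k^\beta\log k)$.

With $t$ uniform on $\{0,\dots,T-\tau\}$, let $Z=\hat B_{t+\tau,i}-\lfloor f_i(X_t)\rfloor$. Couple it with $(V,W)$ through $(i,X_t,X_{t+\tau})$. Then $Z-V$ is an integer with $E|Z-V|\le E|W|+1+2A$.

Every integer variable $U$ satisfies
$$H(U)\le2E\log(1+|U|)+2,\qquad H(U)\le\log(1+E|U|)+3 .$$
These follow by comparison with the law proportional to $(1+|u|)^{-2}$ and with a geometric law. Applying the first to $V$ and the second to $Z-V$ gives
$$H(Z)\le\log\bigl(C(1+\sqrt\theta\,k^\beta\log k)\bigr).$$
On the other hand, subadditivity of entropy over samples and the Gaussian maximum-entropy bound give
$$mH(Z)\ge H(\hat B_{t+\tau}\mid t,X_t)\ge I(X_{t+\tau};\hat B_{t+\tau}\mid t,X_t)\ge\frac n2\log\frac{k^2D/8}{2D}.$$
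Hence $(k/4)^\beta\le C(1+\sqrt\theta\,k^\beta\log k)$, and again $\theta\ge c/\log^2k$. ∎

### B. Labels, Crossings and Bit Counts (Suppl. to Sec. III)

**Proof of Lemma 1.** Draw the entries of $G$ independently and uniformly from $[-u,u]$, where $u=S/n$. Then $\|G\|\le S$. If $\|v\|_\infty=q$, then $\Pr(|Gv|<1)\le(uq)^{-m'}$. There are at most $2n(3q)^{n-1}$ such vectors $v$. Summing over $q\le K$, the probability of failure is at most $n3^nK^{n-m'}u^{-m'}=n2^{-n}<1$. ∎

**Lemma 4.** *Let $\tau h\le1$ and $0<s\le2$. During $\tau$ frames, a given source coordinate leaves its interval of the grid $s\mathbb Z$ with probability at most $C\sqrt{\tau h}/s$. Its maximal displacement exceeds $u$ with probability at most $Ce^{-cu^2/(\tau h)}$. The constants are absolute.*

*Proof.* Write the coordinate as $x_t=\rho^tx_0+\eta_t$. The process $\rho^{-t}\eta_t$ is a Gaussian martingale, independent of $x_0$, with variance at most $C\tau h$. So $\eta^*=\max_{t\le\tau}|\eta_t|$ is sub-Gaussian at scale $\sqrt{\tau h}$. The displacement is at most $\tau h|x_0|+\eta^*$, which proves the second claim.

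Leaving the interval requires $\operatorname{dist}(x_0,s\mathbb Z)\le\tau h|x_0|+\eta^*$. Within $l\le|x_0|<l+1$, this set has length at most $C(\tau h(l+1)+\eta^*)/s$. Multiply by $e^{-l^2/2}$, sum over $l\ge0$, and average over $\eta^*$. ∎

Call frame $t\ge1$ an *update* if $\hat B_t\ne\hat B_{t-1}$. Suppose the expected number of updates is at most $\nu T$, where $\nu\ge h$, and that $E|\hat B_t|\le2^\lambda$ for all $t$, where $\lambda\ge1$.

Send $\hat B_0$, the number of updates, and each update's waiting time and residual. Use an Elias code, which spends $O(1+\log(1+|u|))$ bits on an integer $u$. The waiting times sum to at most $T$. Jensen's inequality and the monotonicity of $x\log(1+a/x)$ then give
$$R,\ \tilde R\le C\nu\bigl(\lambda+\log(1/h)\bigr). \tag{6}$$
Since $\iota(b)\le(2\|b\|_\infty+1)^n$, all the constructions below have $\lambda\le n^{C}\log(1/h)$ with $C=C(\beta)$.

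### C. Replenishing Codecs (Suppl. to Sec. IV-A)

**Proof of Proposition 2.** Take $\epsilon=\sqrt D$ and $K=\lceil k\rceil$. By Lemma 1, touching cells of one block have labels within $S_1=Ck^{\beta-1}$ of each other. Use threshold $S_1$ and period $\tau=\lceil c_1k^2\rceil$, where $c_1$ is a small constant. By Lemma 4 and (2), the cell changes during a given period with probability at most
$$q=C\sqrt{\tau h/D}\le C\sqrt{c_1}\,k^{2-2\beta}.$$

*Codec error.* We always have $|B_t-\hat B_t|\le S_1$. The error vanishes unless the cell has changed during the current period. Its mean square is thus at most $qS_1^2$, which is at most 1 for small $c_1$.

*Distortion.* The output is the center of the cell of $X_s$ for some $s$ in the current period. Let $M$ be the maximal $\ell_\infty$ displacement from the start of that period. The error in each sample is at most $\epsilon/2+2M$. Lemma 4 gives $EM^2\le C\tau h\le D/16$, so the distortion is at most $D$.

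*Updates.* A scheduled refresh is an update only if the cell changed during the preceding period. Such updates have frequency at most $q/\tau\le C\Phi$.

At an unscheduled refresh, the source has changed blocks since the last refresh, or else $M\ge\epsilon/2$. By Lemma 4, block changes have frequency at most $C\sqrt h/(K\epsilon)\le C\Phi$. The same lemma gives $\Pr(M\ge\epsilon/2)\le C\exp(-ck^{4\beta-4})\le C\Phi$. Now apply (6) with $\nu=C\Phi$. ∎

### D. Dead-Zone Codecs (Suppl. to Secs. IV-B to IV-D)

The next lemma uses the forward–backward martingale decomposition of Lyons and Zheng, in the manner of [12].

**Lemma 5.** *For any measurable $f$, let $\mathcal E=E\min\{1,|f(X_1)-f(X_0)|^2\}$. The dead-zone codec makes at most $C(\vartheta)\,m(1+T\mathcal E)$ updates in expectation.*

*Proof.* Consider one sample $b_t=f_i(X_t)$, and let $\zeta=1-2\vartheta$. After every frame, $|b_t-\hat b_t|<1-\vartheta$.

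We claim that if $t_1<t_2$ are consecutive updates of this sample, then $b$ varies by at least $\zeta$ on $[t_1-1,t_2]$. Suppose the first update is upward from $z$, so that $b_{t_1-1}<z+1-\vartheta\le b_{t_1}$. A variation below $\zeta$ would confine $b$ to $(z+\vartheta,\,z+2-3\vartheta)$. The state would then move to $z+1$ and stay there, a contradiction. The downward case is symmetric.

The number of updates is therefore at most $1+2\mathcal N$. Here $\mathcal N$ is the largest number of non-overlapping intervals $[s,s']$ with $|b_{s'}-b_s|\ge\zeta$.

Let $\xi_t=(b_t-b_{t-1})\mathbf 1\{|b_t-b_{t-1}|\le1\}$ and $\mu(x)=E[\xi_1\mid X_0=x]$. The variables $a_t=\xi_t-\mu(X_{t-1})$ are martingale differences. By reversibility, $a'_t=\xi_t+\mu(X_t)$ are martingale differences in reversed time. Each of $a_t$, $a'_t$ and $\mu(X_t)$ has second moment at most $\mathcal E$, and
$$2\sum_{s<t\le s'}\xi_t=\sum_{s<t\le s'}a_t+\sum_{s<t\le s'}a'_t+\mu(X_s)-\mu(X_{s'}).$$

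Each interval counted by $\mathcal N$ either contains a step larger than 1, or makes one of the four terms on the right at least $\zeta/2$ in magnitude. The expected number of large steps is at most $T\mathcal E$. The expected number of times with $|\mu(X_t)|\ge\zeta/2$ is at most $4(T+1)\mathcal E/\zeta^2$.

For either martingale, mark each time it has moved by at least $\zeta/4$ since the previous mark. Each interval with increment at least $\zeta/2$ contains a new mark. By orthogonality of stopped increments, the expected number of marks is at most $16T\mathcal E/\zeta^2$. Thus $E\mathcal N\le CT\mathcal E$. Summing over the $m$ samples proves the lemma. ∎

We will use a simple fact about a normal variable with any mean and with variance in $[1/2,1]$. Its residue modulo $\epsilon\le2$ has density at most $C_2/\epsilon$, for an absolute $C_2\ge1$.

**Lemma 6.** *Take the soft wrapper with $\epsilon=\sqrt{D/5}$, $w=K^{-2/(d+1)}/(C_2n)$ and $r\le m/2$. Around any codec with peak error 1 it achieves distortion $D$. Moreover, with $C=C(\beta)$,*
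$$\mathcal E\le n^C\Bigl(\frac hD\,K^{2\kappa}+\frac{\sqrt{h/D}}K\Bigr),\qquad \kappa=\frac n{m-r}-1+\frac1{d+1}. \tag{7}$$

*Proof.* Suppose $y,y'$ are sparse and $|F_0(y)-F_0(y')|\le2\sqrt m$. Write $y-y'=v+e$ with $v\in\mathbb Z^n$, $\|v\|_\infty\le K$ and $\|e\|_\infty\le1/2$. The vector $\omega(y)-\omega(y')$ has at most $4d$ nonzero entries, so (4) gives
$$4|e|\le|\omega(y)-\omega(y')|\le\frac1{4S},\qquad |G(y-y')|\le\frac14 .$$
Hence $|Gv|\le1/4+1/16<1$. By Lemma 1, $v=0$, and so $|y-y'|\le1$.

Let $y=\psi(X_t/\epsilon-Kb)$. The error in each sample is thus at most $2\epsilon$ if $y$ is sparse, and at most $K\epsilon$ in any case. The coordinates of $X_t$ lie on ramps independently, each with probability at most $C_2w$. So $y$ fails to be sparse with probability at most $(C_2nw)^{d+1}=K^{-2}$. The distortion is at most $5\epsilon^2=D$.

By Lemma 4, $X_0$ and $X_1$ lie in different blocks with probability at most $Cn\sqrt h/(K\epsilon)$. If they lie in the same block, then since $\|\Gamma\|\le2\sqrt{2n}$,
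$$|f(X_1)-f(X_0)|\le n^CS\,|\psi(X_1/\epsilon)-\psi(X_0/\epsilon)|.$$
In each coordinate, the difference $x_1-x_0$ has variance at most $2h$ and is independent of the midpoint. Given this difference, each fixed convex combination of $x_0$ and $x_1$ lies on a ramp with probability at most $C_2w$. On a ramp $\psi'=1/w$, and elsewhere $\psi'=0$. Cauchy–Schwarz along the segment gives
$$E\bigl(\psi(x_1/\epsilon)-\psi(x_0/\epsilon)\bigr)^2\le\frac{2C_2h}{\epsilon^2w}.$$
Finally, $S^2/w\le n^CK^{2\kappa}$, which yields (7). ∎

**Proof of Proposition 3.** It suffices to treat one patch, so let $m=m_0$. Take $K=\lceil k\rceil$ and $d=\lceil\log K\rceil$. Then $r/m\le C\log\log k/\log^2k$, so $r\le m/2$ and $\kappa\le\beta-1+C/\log k$. Hence $K^{2\kappa}\le Ck^{2\beta-2}$. By (2) and (7), $\mathcal E\le n^C\Phi$. Since $n=\beta m_0\le C\log^3(1/h)$, Lemma 5 and (6) complete the proof. ∎

**Proof of the upper bound in Proposition 4.** Take $m=1$ and $d=r=0$, so that $\kappa=n$. Let $K=\lceil k_1\rceil$, where $k_1=(D/h)^{1/(4n+2)}\le k$. Both terms in (7) are at most $C\Phi_1$. Apply Lemma 5 and (6). ∎

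**Proof of Proposition 5.** In the first case, take $f(x)=x/\sqrt D$ and $g(z)=\sqrt D\,z$. The distortion is at most $D$, and $\mathcal E\le2nh/D$. Apply Lemma 5 and (6).

In the second case, the pre-processor runs that $n$-dimensional loop itself and outputs $\iota$ of its state. The dead-zone codec reproduces integers exactly, so the update times are unchanged. The post-processor applies $\sqrt D\,\iota^{-1}$, and (6) applies again. ∎

### E. Pixel-Wise Wrappers (Suppl. to Sec. IV-C)

**Proof of the lower bound in Proposition 4.** Suppose $R\le\theta\Phi_1$. With $k_1$ as above, put
$$\gamma^2=\theta\Phi_1/h=\theta k_1^{2n}/D .$$
Call $(x,x')$ *split* if $|f(x)-f(x')|>2A$. Measuring such pairs at every scale follows Bourgain and Nguyen [13].

For $\sqrt h\le r\le1$, apply Lemma 2 with $\tau=\lceil r^2/h\rceil$. Consider pairs in $[0,1]^n$ with $\|x-x'\|_\infty\le r$. On them, the density of $(X_0,X_{2\tau})$ is at least $cr^{-n}$. The split ones therefore have Lebesgue measure at most $Cr^n\gamma^2r^2$.

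Define
$$e(x)=\min\{|x-g(z)|:\ z\in\mathbb Z,\ |z-f(x)|\le A\}.$$
The peak and distortion bounds imply $\int_{[0,1]^n}e^2\le CD$.

*A random segment.* Cut $[0,1]^n$ into equal cubes of side $s\in[k_1\sqrt D/2,\ k_1\sqrt D]$. Choose a cube $\Omega$ uniformly, and independent uniform points $U,U'$ in it. Each point $(1-a)U+aU'$, $0\le a\le1$, has density at most $2^n$, and at most $(2/s)^n$ given $\Omega$.

The endpoints of a level-$j$ dyadic piece of $[U,U']$ have joint density at most $r_j^{-n}$, where $r_j=2^{-j}s$. They are therefore split with probability at most $C\gamma^2r_j^2$, provided $r_j\ge\sqrt h$. Let $J$ be the last level at which $r_j\ge\sqrt h$.

Starting from the whole segment, bisect every split piece of level less than $J$. Call the new points *nodes*. Let $\mathcal B$ be the event that some piece of level $J$ is split. Then
$$\Pr(\mathcal B)\le C2^J\gamma^2r_J^2\le C\gamma^2s\sqrt h\le C\theta .$$
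Off $\mathcal B$, the values of $f$ at $U$, the successive nodes, and $U'$ change by at most $2A$ at each step.

*Few nodes are badly decoded.* Fix a small constant $\alpha$, and let $M$ count the nodes with $e>\alpha s$. Such a node is the midpoint of a split piece and also has a large error. Using the smaller of the two probabilities and summing two geometric series,
$$EM\le C\sum_{j<J}2^j\min\Bigl\{\gamma^2r_j^2,\ \frac D{\alpha^2s^2}\Bigr\}\le\frac{C\gamma\sqrt D}\alpha=\frac{C\sqrt\theta\,k_1^n}\alpha. \tag{8}$$

*Many nodes are badly decoded.* On at least half of the cubes, the mean of $e^2$ is at most $CD$. Fix such a cube, and let $y_1\le y_2$ be the $1/3$ and $2/3$ quantiles of $f(U)$.

By Markov's inequality, at least one sixth of the cube lies within $C\sqrt D$ of the points $g(z)$ with $y_1-A\le z\le y_2+A$. Comparing volumes gives $y_2-y_1\ge ck_1^n$. So $(y_1,y_2)$ contains $L\ge ck_1^n$ disjoint closed intervals of length $2A$, with the same $L$ for all such cubes.

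With probability at least $1/9$, both $f(U)\le y_1$ and $f(U')\ge y_2$. Off $\mathcal B$, each of the $L$ intervals then contains the value of $f$ at some node.

Fix one of these intervals. If its node has $e\le\alpha s$, the segment passes within $\alpha s$ of one of at most $4A+1$ fixed points $g(z)$. Testing $\lceil1/\alpha\rceil+1$ equally spaced points of the segment bounds the probability of this by $C\alpha^{n-1}$. Since $n\ge2$, this is at most $1/18$ for small $\alpha$. Therefore
$$E[M\mid\Omega]\ge L\bigl(1/18-\Pr(\mathcal B\mid\Omega)\bigr).$$
Averaging over cubes gives $EM\ge L(1/36-C\theta)$. Together with (8), this forces $\theta\ge c$. ∎

For the remark after Proposition 4, note that the rate entered only through the mutual information in Lemma 2, which applies to any joint law of source and reconstruction. Mutual information is superadditive over independent pixels, and at least half of the pixels have distortion at most $2D$. The proof used the upper limit in (1) only to ensure $k_1^2D\le1$, which still holds with $2D$ in place of $D$. Applying it to each of these pixels and summing proves the remark.
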